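\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Pp}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\one}{\mathbf{1}}

\title{Identification with an Unknown Continuous Instrument in a Confounded Mixed-Effects Logistic Model under Partial Interference}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Under partial interference, treatment uptake is commonly described by a logistic model with a group-level random effect.
Inverse probability weighting treats this random effect as unrelated to the outcomes, and outcome-adaptive variable selection then discards the instruments.
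We allow the random effect to be an unmeasured confounder, and show that the instruments can restore identification even when it is not known which covariates they are.
We assume a logistic random-intercept treatment model with an unknown index, a random effect with an unknown density, and covariates with product support.
If groups have at least three members and some continuous covariate is a valid instrument, then an explicit condition on the observed data separates the valid instruments from the invalid ones, and the population direct, indirect, total, and overall effects are identified.
No outcome model, effect homogeneity, majority or plurality rule, or large support is required.
Identification can fail for groups of two, and when all instruments take finitely many values.
For bounded outcomes and a compact class of treatment and covariate models that rules out arbitrarily weak instruments, we obtain consistent selection and a confidence interval with finite-sample coverage and uniformly vanishing length.
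For bounded outcomes, a linear index, and independent normal covariate vectors and random effect, we find the exact minimax exponent for a given set of instruments and attain it with explicit weights.
\end{abstract}

\noindent\textbf{keywords:}
Causal inference; Partial interference; Unmeasured confounding; Invalid instruments; Minimax rate.

\section{Introduction}

Vaccines, bed nets, and many social programs affect people other than those who receive them.
Such effects are often studied under partial interference, in which treatments act only within disjoint groups such as households or villages \cite{Sobel}.
The usual targets are the direct, indirect, total, and overall effects of Hudgens and Halloran \cite{HH}.

In observational data, members of a group tend to make similar treatment choices.
Tchetgen Tchetgen and VanderWeele \cite{TV} therefore based inverse probability weighting (IPW) on a logistic model with a random intercept for each group, and this model has become standard \cite{Perez,Liu}.
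Nakashima, Okazaki, and Kawano \cite{NOK} recently combined it with the outcome-adaptive lasso \cite{SE}.
Their method searches the candidate covariates for instruments, which affect treatment only, and removes them to stabilize the weights.

However, these methods assume exchangeability given the measured covariates.
In effect, whatever makes a village use more bed nets must be unrelated to its risk of malaria.
If it is related, differences between villages are mistaken for spillover.
This is the problem of correlated effects described by Manski \cite{Manski}, and including a random effect in the propensity score does not solve it.

A known instrument helps.
Randomized encouragement identifies direct and spillover effects for compliers under suitable conditions \cite{Imai,VB}.
Closer to our setting, Miao, Hu, Ogburn, and Zhou \cite{Miao} considered multiple treatments with a shared scalar confounder.
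Under equivalence and completeness conditions, they showed that one variable known to satisfy the exclusion restriction identifies population effects without an outcome model.
In the setting of \cite{NOK}, however, the analyst does not know which covariates are instruments.
Instrument validity can sometimes be refuted, but in general it cannot be verified \cite{Kitagawa}.

Methods for instruments of unknown validity rely on further structure.
In linear models, the valid instruments are required to form a majority \cite{Kang} or a plurality \cite{Guo}, and Mei, Fan, and Guo \cite{Mei} extended these rules to multiple treatments.
Sun, Liu, and Tchetgen Tchetgen \cite{Sun} need only one valid instrument of unknown identity, but assume a homogeneous additive effect.
These results do not cover a group of $n$ people whose $2^n$ potential outcomes depend arbitrarily on the confounder and on the invalid instruments.

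In this study, we show that the mixed-effects logistic model supplies enough structure by itself.
Suppose that the random effect has a density, the covariates have product support, and $n\ge3$.
Our main result is that, if some continuous covariate is an instrument, then the set of instruments and all four population effects are identified.
Neither the group size three nor the continuous instrument can be dispensed with.
For bounded outcomes and a compact class of designs without arbitrarily weak instruments, we obtain consistent selection and confidence intervals that account for the uncertainty about the instruments.
For bounded outcomes and the normal treatment and covariate model simulated in \cite{NOK}, we determine the exact exponent of the minimax rate for a given set of instruments.

Section~\ref{sec:pre} sets out the model.
Section~\ref{sec:method} gives the identification theorem and the resulting procedures.
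Section~\ref{sec:rate} concerns the optimal rate, and Section~\ref{sec:conc} discusses limitations.
All proofs are in the appendices.

\section{Preliminaries}\label{sec:pre}

We fix the notation in Section~\ref{sub:not} and the estimands in Section~\ref{sub:est}.
Section~\ref{sub:ipw} states the treatment model and shows why IPW fails in it.

\subsection{Notation}\label{sub:not}

We observe $m$ independent and identically distributed groups of a fixed size $n\ge2$, and usually omit the group index.
If sizes vary, the results apply within each size.
Member $j$ has covariates $X_j=(X_{j1},\dots,X_{jp})$, a treatment $A_j\in\{0,1\}$, and integrable potential outcomes $Y_j(a)$, $a\in\{0,1\}^n$.
The observed outcome is $Y_j=Y_j(A)$, where $A=(A_1,\dots,A_n)$.
We regard $X=(X_{jk})$ as an $n\times p$ matrix, so covariate $k$ is its $k$th column.
The group also has an unobserved random effect $b\in\R$.

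It is convenient to add the constant outcome $Y_0=Y_0(a)=1$.
We write $\Lambda_1(z)=1/(1+e^{-z})$, $\Lambda_0=1-\Lambda_1$, and $|a|=\sum_ja_j$.
The density of $N(0,\sigma^2)$ is $\phi_\sigma$.

\subsection{Estimands}\label{sub:est}

Let $\pi(\cdot;\theta)$ be the probability of a treatment vector whose entries are independent Bernoulli variables with mean $\theta\in(0,1)$.
As in \cite{HH,TV}, for $t\in\{0,1\}$ put
\[
\mu_{t\theta}=\frac1n\sum_{j=1}^n\sum_{a:\,a_j=t}\pi(a_{-j};\theta)\,\E[Y_j(a)],
\qquad
\mu_\theta=\frac1n\sum_{j=1}^n\sum_a\pi(a;\theta)\,\E[Y_j(a)].
\]
The direct effect is $\mu_{1\theta}-\mu_{0\theta}$.
For $\theta_1\ne\theta_0$, the indirect, total, and overall effects are $\mu_{0\theta_1}-\mu_{0\theta_0}$, $\mu_{1\theta_1}-\mu_{0\theta_0}$, and $\mu_{\theta_1}-\mu_{\theta_0}$.
Each has the form
\begin{equation}\label{eq:mu}
\mu=\sum_{j=1}^n\sum_a c_{ja}\,\E[Y_j(a)]
\end{equation}
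with known coefficients that are not all zero.
From now on, $\mu$ is any estimand of this form.

\subsection{Inverse Probability Weighting}\label{sub:ipw}

We use the following conditions throughout.
\begin{enumerate}
\item[(A)] For an unknown measurable function $\eta$, with $\eta_j=\eta(X_j)$,
\[
\Pp\{A=a\mid X,b,Y(\cdot)\}=K_a(X,b):=\prod_{j=1}^n\Lambda_{a_j}(\eta_j+b).
\]
\item[(B)] There are probability measures $\nu_1,\dots,\nu_p$ on $\R$, none a point mass, such that $(b,X)$ has a density $f$ with respect to $db\times\nu$, where $\nu(dx)=\prod_{j,k}\nu_k(dx_{jk})$.
The marginal density $f_X$ is positive $\nu$-almost everywhere.
\end{enumerate}
Condition (A) is the model of \cite{TV,NOK} when $\eta(x)=\beta^\top x$ and $b$ is normal and independent of $X$, except that exchangeability is required only given $(X,b)$.
Condition (B) is what we mean by product support.
It allows discrete and bounded covariates, dependence between members, and dependence of $b$ on $X$.

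With the true group-level propensity score, the IPW estimator of $\E[Y_j(a)]$ converges to $\E\{\E(Y_j\mid A=a,X)\}$.
Suppose, for example, that $Y_j(a)=\one\{b>0\}$, so that every causal effect is zero.
The density of $b$ given $(A=a,X)$ is proportional to $e^{|a|b}$ times a factor that does not involve $a$.
Hence the limit is strictly increasing in $|a|$ when $b$ is normal, and IPW reports a positive overall effect whenever $\theta_1>\theta_0$.

\section{Proposed Method}\label{sec:method}

In Section~\ref{sub:id}, we characterize the instruments in terms of the observed data.
In Section~\ref{sub:ci}, we derive a selection rule and a confidence interval.

\subsection{Identification of the Instruments and the Effects}\label{sub:id}

For $j=0,\dots,n$, define
\[
g_{ja}(x,b)=\E[Y_j(a)\mid X=x,b],\qquad h_{ja}(x,b)=g_{ja}(x,b)f(b\mid x).
\]
By (A), these functions are linked to the observed data through
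\begin{equation}\label{eq:H}
H_{ja}(x):=\E[Y_j\one\{A=a\}\mid X=x]=\int K_a(x,b)h_{ja}(x,b)\,db .
\end{equation}

Covariate $k$ is \emph{relevant} if changing it changes $\eta$, for almost all values of the other covariates and almost all pairs of distinct values of covariate $k$.
For a linear index, this means $\beta_k\ne0$.
Covariate $k$ is \emph{excluded} if every $h_{ja}$ has a version that does not involve column $k$ of $x$.
Thus it affects neither the law of $b$ nor the mean potential outcomes given $b$.
An \emph{instrument} is a relevant and excluded covariate, and $\I$ is the set of instruments.
We call covariate $k$ \emph{continuous} if $\nu_k$ has no atoms.
\begin{enumerate}
\item[(C)] At least one continuous covariate is an instrument. It is not known which.
\end{enumerate}

For two members $l\ne l'$, define
\begin{equation}\label{eq:Phi}
\Phi_{ja}^{ll'}(x)=(e^{\eta_l}-e^{\eta_{l'}})\,e^{-a_l\eta_l-a_{l'}\eta_{l'}}\,H_{ja}(x).
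\end{equation}
We say that covariate $k$ \emph{passes} if none of these functions has an interaction between $x_{lk}$ and $x_{l'k}$.
That is, for all $j$, $a$, and $l\ne l'$,
\begin{equation}\label{eq:pass}
\sum_{s,t\in\{0,1\}}(-1)^{s+t}\,\Phi_{ja}^{ll'}(x)\Big|_{x_{lk}=\xi_s,\ x_{l'k}=\zeta_t}=0
\end{equation}
for $\nu\times\nu_k^4$-almost every $(x,\xi_0,\xi_1,\zeta_0,\zeta_1)$.
Adding a constant to $\eta$ does not alter this property.

\begin{theorem}[Identification]\label{thm:id}
Assume (A)--(C) and $n\ge3$.
Then $\eta$ is identified up to an additive constant, and the following hold.
\begin{itemize}
\item[(i)] A relevant covariate is an instrument if and only if it passes.
\item[(ii)] Two laws satisfying (A)--(C), with the same distribution of $X$ and the same functions $H_{ja}$, have the same set $\I$ and the same means $\E[Y_j(a)]$.
In particular, the direct, indirect, total, and overall effects are identified for all allocation strategies.
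\end{itemize}
\end{theorem}
\noindent The proof is given in Appendix~\ref{app:id}.

The main assertion is that an invalid instrument cannot pass.
It may act on the outcomes through a member's own value, through a group average, or in any other way.
It may also be correlated with $b$, and all other candidates but one may be invalid as well.
The covariate under examination may be binary.

The proof uses three members.
For two of them, a partial fraction identity makes \eqref{eq:Phi} additive in any excluded covariate.
The unknown valid instrument of a third member then probes the confounder: as it varies, \eqref{eq:pass} is forced to hold separately at almost every value of $b$.
At a fixed $b$, the condition is a nonsingular linear system, whose only solution is exclusion.

The identification of $\eta$ is the classical conditional logit argument \cite{Chamberlain}.
Restrictions that eliminate a latent effect are the subject of functional differencing \cite{Bonhomme}, and three views of a latent variable play a similar role in measurement error models \cite{HS}.
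The last step, from a known instrument to the effects, is the completeness argument of \cite{Miao}.
To our knowledge, the criterion \eqref{eq:pass} and its sufficiency are new.

The same proof applies when no covariate is an instrument in the above sense, but some covariate of the other members is.
Call a relevant covariate $k$ a \emph{peer instrument} for member $j$ if, for every $a$, the function $h_{ja}$ does not involve $x_{lk}$ for $l\ne j$.

\begin{corollary}\label{cor:peer}
Let $n\ge4$.
Among laws that satisfy (A) and (B) and have a continuous peer instrument for member $j$, of unknown identity, all the means $\E[Y_j(a)]$ are identified.
\end{corollary}

For example, suppose that $b$ is independent of $X$, and that each person's mean outcome depends on $b$, on all treatments, and on that person's own covariates.
Then every continuous relevant confounder is a peer instrument.
Covariates of other individuals are familiar instruments in linear peer effects models \cite{BDF}.

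The next result shows that the conditions of Theorem~\ref{thm:id} on the instrument and on the group size are needed.

\begin{proposition}\label{prop:sharp}
\begin{itemize}
\item[(i)] Let $b\sim N(0,1)$ be independent of $X$, and let $n$, $\eta$, and the law of $X$ be arbitrary subject to (B).
Let $J$ be a set, possibly empty, of covariates that take finitely many values.
There are two laws satisfying (A), with binary outcomes and all covariates in $J$ excluded, that have the same observed-data distribution and different values of $\mu$.
\item[(ii)] For $n=2$, there are two laws satisfying (A)--(C) that have the same observed-data distribution, different instruments, and different values of each of the four effects.
\end{itemize}
\end{proposition}
\noindent The proof is given in Appendix~\ref{app:sharp}.
For empty $J$, part (i) is in the spirit of the counterexamples of D'Amour \cite{DAmour}.

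\subsection{Instrument Selection and Confidence Intervals}\label{sub:ci}

We call $(\eta,f)$ the \emph{design}.
Condition (D) in Appendix~\ref{app:reg} requires outcomes in $[0,1]$ and a known compact class $\mathcal D$ of designs in which relevance is preserved under limits.
It imposes no smoothness on the outcome regressions, and violations of exclusion may be arbitrarily small.

Let $\Omega$ be the set of all $\omega=(\eta,f,g)$ with $(\eta,f)\in\mathcal D$ and measurable $g_{ja}\in[0,1]$, $j\ge1$.
Let $\Omega_k$ be the subset on which $k$ is an instrument, and let $\Omega_*$ be the union of the $\Omega_k$ over continuous $k$.
Following Bierens \cite{Bierens}, we summarize the conditional moments by
\[
S_{ja}(t;\omega)=\E_\omega\bigl[Y_j\one\{A=a\}e^{\mathrm i\langle t,X\rangle}\bigr],
\qquad
\|S\|^2=\sum_{j=0}^n\sum_a\int|S_{ja}(t)|^2\,\Gamma(dt),
\]
where $\Gamma$ is the standard normal law on $\R^{np}$.
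With $\hat S$ the corresponding sample average, put
\[
\hat\Omega(\rho)=\{\omega\in\Omega_*:\|S(\omega)-\hat S\|\le\rho\},
\qquad
\hat\I=\{k:\hat\Omega(m^{-1/4})\cap\Omega_k\ne\emptyset\}.
\]
For $\alpha\in(0,1)$, let $\mathrm{CI}_\alpha$ be the smallest interval containing $\mu(\omega)$ for all $\omega\in\hat\Omega(\rho_m)$, where $\rho_m=\{(n+1)/(\alpha m)\}^{1/2}$.

\begin{theorem}\label{thm:ci}
Assume (A)--(C), $n\ge3$, and the boundedness and compactness condition (D).
\begin{itemize}
\item[(i)] For every $m$ and every such law, $\Pp(\mu\in\mathrm{CI}_\alpha)\ge1-\alpha$.
\item[(ii)] The length of $\mathrm{CI}_\alpha$ is at most a deterministic number that does not depend on the law and tends to zero as $m\to\infty$.
\item[(iii)] For each such law, $\Pp(\hat\I=\I)\to1$.
\end{itemize}
\end{theorem}
\noindent The proof is given in Appendix~\ref{app:ci}.
As in \cite{NP}, compactness turns identification into consistency.
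Here the outcome regressions need only be bounded, because weak compactness suffices.

\section{Optimal Rate of Convergence}\label{sec:rate}

We now consider the normal design of condition (E) in Appendix~\ref{app:reg}.
Outcomes lie in $[0,1]$, the index is $\beta^\top x$, and $X_1,\dots,X_n\sim N_p(0,\Sigma)$ and $b\sim N(0,\sigma^2)$ are independent.
Fix a set $I$ of covariates with $\beta_I\ne0$.
Let $\mathcal M(I)$ be the class of laws that satisfy (A), have this design, and have every covariate in $I$ excluded.
We construct an estimator in Section~\ref{sub:w} and state its optimality in Section~\ref{sub:mm}.

\subsection{Weights Based on the Instruments}\label{sub:w}

Let $V_j$ be the conditional mean of $\eta_j$ given the covariates of member $j$ outside $I$, and let $Z_j=\eta_j-V_j$.
Write $v^2=\mathrm{Var}(V_j)$ and $\tau^2=\mathrm{Var}(Z_j)>0$.
Thus $\tau$ measures the strength of the instruments, and $v$ that of the other covariates.
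Define
\begin{equation}\label{eq:lambda}
\lambda=\max_{s^2+t^2=1}\left\{s^2+2t^2+\frac{(vs/\sqrt n+\sigma t)^2}{\tau^2}\right\}
=\frac{3+q_1+q_2+\sqrt{(1+q_2-q_1)^2+4q_1q_2}}2,
\end{equation}
where $q_1=v^2/(n\tau^2)$ and $q_2=\sigma^2/\tau^2$.
Note that $\lambda\ge2+q_2>2$.

We seek a weight that, after averaging over the instruments, acts like the unobserved weight $1/K_a(X,b)$.
Put $L=\log m$, $r=n+\lceil L^{3/4}\rceil$, and $\Delta=L^{3/8}$.
For $0\le d<r$, let $Q_d$ be the polynomial of degree less than $r$ such that
\begin{equation}\label{eq:Q}
\int_{1/2}^1Q_d(y)\,y^l\,dy=\one\{l=d\},\qquad 0\le l<r,
\end{equation}
and put $G_d(y)=yQ_d(y)\one\{1/2\le y\le1\}$.

In each group, let $J$ be the first member with the smallest $|V_j|$, and put
\[
U=\sqrt n\,|V_J|/v,\qquad T=\sigma\sqrt{(2L/\lambda-U^2)_+},
\]
with $U=0$ if $v=0$.
For integers $|d|<n$, define
\[
\kappa_d(z)=
\begin{cases}
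(-1)^de^{|d|(T+\Delta)}\,G_{|d|}(e^{T+\Delta-z}),&d\le0,\\
(-1)^{d+1}e^{d(T+\Delta)}\,G_d(e^{T+\Delta+z}),&d>0.
\end{cases}
\]
These functions are chosen so that $\int\kappa_d(z)\Lambda_1(z+b)\,dz$ is very close to $e^{db}$ for $|b|\le T$.
With $\epsilon_l=2a_l-1$, define coefficients $w_d\ge0$ by the following identity in $b$:
\begin{equation}\label{eq:laurent}
\prod_{l\ne J}\frac1{\Lambda_{a_l}(\eta_l+b)}
=\prod_{l\ne J}\bigl\{1+e^{-\epsilon_l(\eta_l+b)}\bigr\}
=\sum_{|d|<n}w_d\,e^{d\epsilon_Jb}.
\end{equation}
The proposed weight is
\begin{equation}\label{eq:W}
W_a(X)=\one\Bigl\{U^2\le\frac{2L}\lambda,\ \max_{l\ne J}|\eta_l|\le L^{2/3}\Bigr\}\,
\frac{\sum_{|d|<n}w_d\,\kappa_d(\epsilon_J\eta_J)}{\phi_\tau(Z_J)} .
\end{equation}
Division by the conditional density of an instrument is the special regressor device of Lewbel \cite{Lewbel}.

We estimate $\psi=(\beta,\sigma^2,\Sigma)$ from the first $\lfloor m/2\rfloor$ groups by the $\sqrt m$-consistent estimator in Appendix~\ref{app:reg}, and substitute it into \eqref{eq:W}.
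The estimator $\hat\mu_I$ is the average of
\[
W_A(X)\sum_{j=1}^nc_{jA}Y_j
\]
over the remaining groups.
It is set to zero if it is undefined.

\subsection{Minimax Exponent and Oracle Property}\label{sub:mm}

\begin{theorem}\label{thm:rate}
Assume the normal design with bounded outcomes in (E), with $n\ge2$ and $\psi$ fixed and $\beta_I\ne0$.
For every $\varepsilon>0$, the following hold.
\begin{itemize}
\item[(i)] $\displaystyle\lim_{m\to\infty}\ \sup_{\mathcal M(I)}\Pp\bigl(|\hat\mu_I-\mu|>m^{-1/\lambda+\varepsilon}\bigr)=0$.
\item[(ii)] $\displaystyle\liminf_{m\to\infty}\ \inf_{\tilde\mu}\sup_{\mathcal M(I)}\Pp\bigl(|\tilde\mu-\mu|>m^{-1/\lambda-\varepsilon}\bigr)\ge\tfrac12$, where the infimum is over all estimators, including those that know $\psi$.
\end{itemize}
\end{theorem}
\noindent The proof is given in Appendix~\ref{app:rate}.

All four effects therefore have minimax rate $m^{-1/\lambda+o(1)}$, at every allocation strategy.
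It is known that rates in selection models depend on the relative tails of the instrument and the unobservable \cite{AS,KT}.
Theorem~\ref{thm:rate} gives the exact exponent for this model.
It is always below $1/2$, and it approaches $1/2$ as the instruments become strong.

The exponent does not deteriorate with the number of treatments, because only one member needs an extreme instrument.
In fact, $1/\lambda$ is nondecreasing in $n$, with limit $\tau^2/(2\tau^2+\sigma^2)$, although the factor $m^{o(1)}$ also depends on $n$.
The strong confounding design of \cite{NOK} with independent covariates has $\sigma^2=1$ and $v^2=\tau^2=2$.
With bounded outcomes and $n=4$, its exponent is about $0.386$.

Theorems~\ref{thm:ci}(iii) and \ref{thm:rate}(i) together give the following.

\begin{corollary}[Oracle Property]\label{cor:oracle}
Assume (A)--(E) and $n\ge3$.
For each fixed law, $\Pp(\hat\mu_{\hat\I}=\hat\mu_{\I})\to1$.
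Hence $\hat\mu_{\hat\I}-\mu=O_p(m^{-1/\lambda+\varepsilon})$ for every $\varepsilon>0$, where $\lambda$ is computed with $I=\I$.
\end{corollary}

\section{Discussion and Conclusions}\label{sec:conc}

When the random effect is unrelated to the outcomes, instruments only add variance, and it is reasonable to discard them.
When it is a confounder, they can be the source of identification.
Under (A) and (B), in groups of three or more, it is enough to know that a continuous instrument exists.
The data then determine which covariates are instruments and what the population effects are.

The results have several limitations.
First, the existence of an instrument remains an assumption.
It is refuted if no continuous relevant covariate passes, but the construction in Proposition~\ref{prop:sharp}(i) shows that it cannot be confirmed in general.
Second, the argument uses the logistic link, a single random intercept, and conditionally independent treatments.
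We do not know whether Theorem~\ref{thm:id} holds for other links.
Third, identification from an instrument with a short range rests on analytic continuation, so convergence may be slow outside the normal design.
Theorem~\ref{thm:ci} gives no rate, and Corollary~\ref{cor:oracle} is pointwise.
The uniform rate with unknown instruments is left open.
Finally, our procedures establish what is attainable.
The interval requires an infinite-dimensional optimization, the weights may have large constants, and we have not studied either numerically.

\appendix

\section{Regularity conditions}\label{app:reg}

Theorem~\ref{thm:id} uses neither of the following conditions.
\begin{enumerate}
\item[(D)] The potential outcomes lie in $[0,1]$.
The measures $\nu_k$ are known, and $(\eta,f)$ belongs to a known set $\mathcal D$ of designs satisfying (B).
This set is compact under convergence of $\eta$ in $\nu_1\times\dots\times\nu_p$-measure and of $f$ in $L^1(db\times\nu)$.
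For each $k$, the designs under which $k$ is relevant form a closed subset of $\mathcal D$.
\item[(E)] The potential outcomes lie in $[0,1]$, and $\eta(x)=\beta^\top x$.
The variables $X_1,\dots,X_n\sim N_p(0,\Sigma)$ and $b\sim N(0,\sigma^2)$ are independent, $\Sigma$ is positive definite, and $\sigma>0$.
\end{enumerate}
By Scheff\'e's lemma, the designs in (E) satisfy (D), with $\nu_k=N(0,1)$, if $\psi$ ranges over a compact set on which each $\beta_k$ is either zero or bounded away from zero.

Under (E), estimate $\Sigma$ by the sample covariance matrix.
Estimate $\beta$ by logistic regression of $A_1$ on $X_1-X_2$ among the groups with $A_1+A_2=1$.
Estimate $\sigma$ by the sample version of
\[
\E[A_1A_2]=\tfrac14+\E[\bar\Lambda(\sigma N)^2],
\qquad
\bar\Lambda(z)=\E[\Lambda_1(\eta_1+z)]-\tfrac12,\quad N\sim N(0,1).
\]
Since $\bar\Lambda$ is odd with positive derivative, the right side has a positive derivative in $\sigma$.
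By the delta method, the resulting $\hat\psi$ is $\sqrt m$-consistent.
It does not use the outcomes.

\section{Proofs of Theorem \ref{thm:id} and Corollary \ref{cor:peer}}\label{app:id}

We begin with a standard completeness property.

\begin{lemma}\label{lem:comp}
Let $w\in L^1(\R)$ and $t\in\{0,1\}$.
If $\int\Lambda_t(z+b)w(b)\,db=0$ for uncountably many real $z$, then $w=0$ almost everywhere.
\end{lemma}

\begin{proof}
The function $\Lambda_t$ is holomorphic and bounded by one on the strip $|\mathrm{Im}\,z|<\pi/2$.
The integral is therefore holomorphic there.
Its real zeros have an accumulation point, so it vanishes identically.
Differentiating shows that the convolution of $w(-\cdot)$ with the logistic density is zero.
The characteristic function $\pi u/\sinh(\pi u)$ of that density has no real zeros, so $w=0$.
\end{proof}

Let $k^*$ be a continuous instrument.
For almost all values of the other covariates of member $l$, the law of $\eta_l$ induced by $x_{lk^*}\sim\nu_{k^*}$ has no atoms.
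Otherwise two independent draws, which are almost surely distinct, would give the same index with positive probability, contrary to relevance.
Hence a statement that holds for almost every $x_{lk^*}$ holds for uncountably many values of $\eta_l$.

\medskip\noindent\textit{Step 1: the index.}
We have
\[
K_a(x,b)=\exp\Bigl(\sum_la_l\eta_l+|a|b\Bigr)\Big/\prod_l(1+e^{\eta_l+b}).
\]
For $a=(1,0,\dots,0)$ and $a'=(0,1,0,\dots,0)$, this gives $H_{0a}/H_{0a'}=e^{\eta_1-\eta_2}$.
By (B), it determines $\eta$ almost everywhere up to a constant.
Therefore the observed data determine which covariates are relevant and which pass.

\medskip\noindent\textit{Step 2: every instrument passes.}
Fix $j$ and $a$, and label the pair of members as $1$ and $2$.
Put $d=a_1+a_2$ and
\[
F(z,b)=e^{(d-1)b}\bigl[\Lambda_1(z+b)-\one\{d=2\}\bigr].
\]
For $d=0,1,2$, this equals $e^z\Lambda_0(z+b)$, $\Lambda_1(z+b)$, and $-e^{-z}\Lambda_1(z+b)$, respectively.
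Thus $F$ is bounded in $b$ for each $z$.
Direct calculation gives
\begin{align*}
(e^z-e^{z'})e^{-a_1z-a_2z'}\Lambda_{a_1}(z+b)\Lambda_{a_2}(z'+b)
&=\frac{(e^z-e^{z'})e^{db}}{(1+e^{z+b})(1+e^{z'+b})}\\
&=F(z,b)-F(z',b).
\end{align*}
By \eqref{eq:H},
\begin{equation}\label{eq:rep}
\Phi_{ja}^{12}(x)=\int\{F(\eta_1,b)-F(\eta_2,b)\}\prod_{l\ge3}\Lambda_{a_l}(\eta_l+b)\,h_{ja}(x,b)\,db .
\end{equation}
If $k$ is excluded, the integral containing $F(\eta_1,b)$ does not involve $x_{2k}$, and the integral containing $F(\eta_2,b)$ does not involve $x_{1k}$.
Hence \eqref{eq:pass} holds.

\medskip\noindent\textit{Step 3: a relevant covariate that passes is excluded.}
There is nothing to prove for $k^*$, so let $k\ne k^*$ be relevant and pass.
Fix $j$ and $a$, and take a version of $h_{ja}$ that does not involve column $k^*$.
Draw the following independently from their reference measures:
\begin{itemize}
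\item two values $\xi_0,\xi_1$ of $x_{1k}$ and two values $\zeta_0,\zeta_1$ of $x_{2k}$;
\item three values $y_1,y_2,y_3$ of $x_{1k^*}$;
\item one value of every remaining entry of $x$ except $x_{3k^*}$, which stays free.
\end{itemize}
Let $z_{si}$ be the index of member 1 at $(\xi_s,y_i)$, and let $z'_t$ be the index of member 2 at $\zeta_t$.
Let $h^{st}(b)$ be $h_{ja}$ at $(x_{1k},x_{2k})=(\xi_s,\zeta_t)$.
It depends on neither $y_i$ nor $x_{3k^*}$, and is almost surely integrable.

The following statements hold almost surely on the event $\{\xi_0\ne\xi_1\}$.
First, the six numbers $z_{si}$ are distinct.
Indeed, $z_{0i}\ne z_{1i}$ by relevance of $k$.
For $i\ne i'$, the variables $z_{si}$ and $z_{s'i'}$ are independent and have no atoms, conditionally on all draws other than the $y$'s.

Second, by \eqref{eq:pass}, \eqref{eq:rep}, and Fubini's theorem, for $i=1,2,3$ and almost every $x_{3k^*}$,
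\[
\int\Lambda_{a_3}(\eta_3+b)\prod_{l\ge4}\Lambda_{a_l}(\eta_l+b)
\sum_{s,t}(-1)^{s+t}\{F(z_{si},b)-F(z'_t,b)\}\,h^{st}(b)\,db=0 .
\]
Only the first factor involves $x_{3k^*}$, and the product over $l\ge4$ is positive.
By Lemma~\ref{lem:comp}, the sum over $s,t$ vanishes for almost every $b$.

Now use $F(z,b)-F(z',b)=-e^{(d-1)b}\{\Lambda_0(z+b)-\Lambda_0(z'+b)\}$, and put $u=e^b$ and $N_s=h^{s0}-h^{s1}$.
For almost every $b$, we obtain
\begin{equation}\label{eq:system}
\frac{N_0(b)}{1+e^{z_{0i}}u}-\frac{N_1(b)}{1+e^{z_{1i}}u}-c(b)=0,\qquad i=1,2,3,
\end{equation}
where $c(b)=\sum_{s,t}(-1)^{s+t}\Lambda_0(z'_t+b)h^{st}(b)$ does not depend on $i$.
This is a homogeneous linear system in $(N_0,-N_1,-c)$ with determinant
\[
D(u)=\det\left(\frac1{1+e^{z_{0i}}u},\ \frac1{1+e^{z_{1i}}u},\ 1\right)_{i=1,2,3}.
\]
The function $D$ is rational.
Since the $z_{si}$ are distinct, only the upper left entry has a pole at $u_0=-e^{-z_{01}}$, and its cofactor
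\[
\frac1{1+e^{z_{12}}u_0}-\frac1{1+e^{z_{13}}u_0}
\]
is finite and nonzero.
Thus $D$ has a pole at $u_0$, so it is not identically zero and has finitely many zeros.
By \eqref{eq:system}, $N_0(b)=0$ for almost every $b$.

The event $\{N_0=0\text{ almost everywhere}\}$ does not involve $\xi_1$.
Moreover, $\Pp(\xi_1\ne\xi_0\mid\xi_0)>0$, because $\nu_k$ is not a point mass.
The event therefore has probability one, which means that $h_{ja}$ does not depend on $x_{2k}$.

Any member can be labeled $2$.
Since $\nu$ is a product measure, the entries of column $k$ can be replaced by independent copies one at a time without changing $h_{ja}$.
As $j$ and $a$ were arbitrary, $k$ is excluded.
This proves (i).

\medskip\noindent\textit{Step 4: the effects.}
Consider two laws as in (ii), with functions $h_{ja}$ and $h'_{ja}$.
By Step 1, their indices differ by a constant, which we absorb into the random effect of the second law.
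By (i), they have the same instruments, and so they share a continuous instrument $k^*$.
From \eqref{eq:H},
\[
\int\Lambda_{a_1}(\eta_1+b)\prod_{l\ge2}\Lambda_{a_l}(\eta_l+b)\,\{h_{ja}(x,b)-h'_{ja}(x,b)\}\,db=0
\]
for almost every $x$.
Only the first factor involves $x_{1k^*}$, so Lemma~\ref{lem:comp} gives $h_{ja}=h'_{ja}$.
Finally, $\E[Y_j(a)]=\E\int h_{ja}(X,b)\,db$.
This proves (ii). \qed

\medskip\noindent\textit{Proof of Corollary~\ref{cor:peer}.}
Steps 2--4 treat each $j$ separately and vary the covariates of at most three members.
Choose these members among the $n-1\ge3$ members other than $j$, so that $x_j$ stays fixed.
Steps 2 and 3 then show that a relevant covariate is a peer instrument for $j$ exactly when \eqref{eq:pass} holds for this $j$, all $a$, and all pairs $l,l'\ne j$.
Step 4 applies to a common continuous peer instrument. \qed

\section{Proof of Proposition \ref{prop:sharp}}\label{app:sharp}

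We use the following family of laws here and in Appendix~\ref{app:lower}.
Let $b\sim N(0,\sigma^2)$ be independent of $X$, and choose $(j^*,a^*)$ with $c_{j^*a^*}\ne0$.
Given $(X,b)$, let $Y_{j^*}(a^*)$ be Bernoulli with mean $1/2+\delta(X,b)$, where $|\delta|\le1/2$.
Set all other potential outcomes of the $n$ members to zero, and generate $A$ by (A).
Then $\mu=c_{j^*a^*}(1/2+\E\delta)$, and the observed-data law $P_\delta$ depends on $\delta$ only through
\begin{equation}\label{eq:Dd}
D_\delta(x)=\int K_{a^*}(x,b)\,\delta(x,b)\,\phi_\sigma(b)\,db .
\end{equation}
In this appendix, $\sigma=1$.

\medskip\noindent(i)
Fix the columns of $x$ outside $J$.
As the columns in $J$ vary, the functions $K_{a^*}(x,\cdot)$ span a finite-dimensional space of bounded continuous functions.
They all tend to zero at the same end of the real line, so this space does not contain the constant $1$.
Let $R\ne0$ be the residual of the orthogonal projection of $1$ on this space in $L^2(\phi_1)$, and put $\delta=R/(2\sup_b|R|)$.
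This function is jointly measurable, since the projection can be written with the pseudoinverse of a Gram matrix.
It does not involve the columns in $J$.
We have $D_\delta=0$ and $\int R\phi_1=\int R^2\phi_1>0$.
Thus $P_\delta=P_0$, while $\E\delta>0$.

\medskip\noindent(ii)
Take $p=2$ and $\eta_j=X_{j1}+X_{j2}$.
Let the four entries of $X$ be independent, with $X_{j1}$ uniform on $[0,1]$ and $X_{j2}$ uniform on $[1,2]$.
Take $j^*=1$ and $a^*=(0,0)$, whose coefficient is nonzero in each of the four effects.
With $t_k=x_{1k}+x_{2k}$ and a small $\gamma>0$, put
\[
\delta_k(x,b)=\gamma\,e^b\,\one\{|b+t_k|\le1\}/\phi_1(b),\qquad k=1,2.
\]
The set of instruments is $\{2\}$ under $\delta_1$ and $\{1\}$ under $\delta_2$.
Since $\eta_1+\eta_2=t_1+t_2$, the substitution $b=z-(t_1+t_2)/2$ in \eqref{eq:Dd} gives
\[
D_{\delta_k}(x)=\gamma\,e^{-(t_1+t_2)/2}\int
\frac{\one\{|z-(-1)^k(t_1-t_2)/2|\le1\}}{2\cosh z+2\cosh\{(\eta_1-\eta_2)/2\}}\,dz .
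\]
The denominator is even in $z$, so $D_{\delta_1}=D_{\delta_2}$.
On the other hand, $\E\delta_k=\gamma(e-e^{-1})\E[e^{-t_k}]$, so $\E\delta_2=e^{-2}\E\delta_1\ne\E\delta_1$. \qed

\section{Proof of Theorem \ref{thm:ci}}\label{app:ci}

Give the functions $g_{ja}$ the weak-$*$ topology of $L^\infty(db\times\nu)$.
Since $L^1(db\times\nu)$ is separable, $\Omega$ is compact and metrizable by (D) and the Banach--Alaoglu theorem.

Let $\omega'\to\omega$ along a sequence in $\Omega$.
Then $f'\to f$ and $K'_af'\to K_af$ in $L^1$.
Therefore $\mu(\omega')\to\mu(\omega)$ and $S_{ja}(t;\omega')\to S_{ja}(t;\omega)$ for each $t$.
By dominated convergence, $\|S(\omega')-S(\omega)\|\to0$.
Thus $\mu$ and $S$ are continuous.

Furthermore,
\[
\int|f'(b\mid x)-f(b\mid x)|\,db\le\min\left\{2,\ \frac2{f_X(x)}\int|f'(b,x)-f(b,x)|\,db\right\}.
\]
The right side tends to zero in $\nu$-measure, so the conditional densities converge in $L^1(db\times\nu)$.
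Hence $h'_{ja}\to h_{ja}$ weakly in $L^1$.
The functions that do not involve column $k$ form a closed subspace of $L^1$, which is therefore weakly closed.
Relevance is a closed condition by (D).
It follows that each $\Omega_k$, and hence $\Omega_*$, is compact.

If $\omega,\omega'\in\Omega_*$ and $S(\omega)=S(\omega')$, uniqueness of Fourier transforms shows that they have the same law of $X$ and the same $H_{ja}$.
By Theorem~\ref{thm:id}, they have the same $\mu$ and the same instruments.
Compactness and continuity now give
\[
\ell(\rho):=\sup\{|\mu(\omega)-\mu(\omega')|:\omega,\omega'\in\Omega_*,\ \|S(\omega)-S(\omega')\|\le\rho\}\longrightarrow0
\quad\text{as }\rho\to0.
\]
The length of $\mathrm{CI}_\alpha$ is at most $\ell(2\rho_m)$, which proves (ii).

Let $\omega$ be the true parameter.
Each summand of $\hat S$ has squared norm at most $n+1$, so $\E\|\hat S-S(\omega)\|^2\le(n+1)/m$.
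Markov's inequality gives (i).

It also gives $\omega\in\hat\Omega(m^{-1/4})$ with probability tending to one.
On this event, $\I\subseteq\hat\I$.
If $k\notin\I$, the compact set $S(\Omega_*\cap\Omega_k)$ does not contain $S(\omega)$, and so is empty or at a positive distance from it.
On the same event, $k\notin\hat\I$ once $2m^{-1/4}$ is less than this distance.
This proves (iii). \qed

\section{Proof of Theorem \ref{thm:rate}}\label{app:rate}

We first show that, for an absolute constant $C_0$,
\begin{equation}\label{eq:Qbound}
\sup_{1/2\le y\le1}|Q_d(y)|\le C_0^{\,r}.
\end{equation}
Let $\ell_i(y)=\sqrt{4i+2}\,P_i(4y-3)$, where $P_i$ is the Legendre polynomial of degree $i$.
These polynomials are orthonormal on $[1/2,1]$.
By \eqref{eq:Q}, $Q_d=\sum_{i<r}\ell_{i,d}\,\ell_i$, where $\ell_{i,d}$ is the coefficient of $y^d$ in $\ell_i$.
The recurrence $(i+1)P_{i+1}(z)=(2i+1)zP_i(z)-iP_{i-1}(z)$ shows that the absolute coefficients of $P_i(4y-3)$ sum to at most $15^i$.
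This gives \eqref{eq:Qbound}.

We use repeatedly that $C_0^{\,r}$, $e^{O(L^{2/3})}$, and $e^{O(\Delta\sqrt L)}$ are $m^{o(1)}$.
In contrast, $e^{-r\Delta}\le e^{-L^{9/8}}$ is smaller than every power of $1/m$.

\subsection{Upper bound}

We first use the true $\psi$ in the weights.
All bounds in this part are uniform over the outcome laws and locally uniform in $\psi$.

\medskip\noindent\textit{The functions $\kappa_d$.}
We have $T=O(\sqrt L)$.
By \eqref{eq:Qbound}, $|\kappa_d|\le m^{o(1)}$.
The support of $\kappa_d$ lies in an interval of length $\log2$ inside $\{|z|\le T+\Delta+1\}$.
For $q>0$, expanding $1/(1+qy)$ to degree $r-1$ and using \eqref{eq:Q} gives
\begin{equation}\label{eq:geom}
\left|\int_{1/2}^1\frac{Q_d(y)}{1+qy}\,dy-(-q)^d\right|\le C_0^{\,r}q^r .
\end{equation}
For $d\le0$, put $y=e^{T+\Delta-z}$ and $q=e^{-b-T-\Delta}$, so that $\Lambda_1(z+b)=1/(1+qy)$.
For $d>0$, put $y=e^{T+\Delta+z}$ and $q=e^{b-T-\Delta}$, so that $\Lambda_1(z+b)=1-1/(1+qy)$, and recall that $\int_{1/2}^1Q_d=0$.
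In both cases, $q\le e^{-\Delta}$ when $|b|\le T$.
Applying \eqref{eq:geom} with $|d|$ yields
\begin{equation}\label{eq:kap}
\sup_{|b|\le T}\left|\int\kappa_d(z)\Lambda_1(z+b)\,dz-e^{db}\right|\le C_0^{\,r}e^{n(T+\Delta)-r\Delta}.
\end{equation}
Let $\mathcal E$ be the event in the indicator in \eqref{eq:W}.
Setting $b=0$ in \eqref{eq:laurent} shows that $\sum_dw_d\le m^{o(1)}$ on $\mathcal E$.

\medskip\noindent\textit{Bias.}
Let $\mathcal G$ be the $\sigma$-field generated by $b$, the columns of $X$ outside $I$, and $(\eta_l)_{l\ne J}$.
The $Z_j$ are independent $N(0,\tau^2)$ variables, independent of $b$ and of those columns, and $J$ is a function of those columns.
Hence $Z_J\sim N(0,\tau^2)$ given $\mathcal G$.

On $\mathcal M(I)$, the variable $g_{ja}(X,b)$ is $\mathcal G$-measurable.
Therefore $\E[W_a\one\{A=a\}Y_j]=\E[g_{ja}R]$, where $R=\E[W_aK_a\mid\mathcal G]$.
Since $\Lambda_{a_J}(z)=\Lambda_1(\epsilon_Jz)$,
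\[
R=\one_{\mathcal E}\prod_{l\ne J}\Lambda_{a_l}(\eta_l+b)\sum_{|d|<n}w_d\int\kappa_d(z)\Lambda_1(z+\epsilon_Jb)\,dz .
\]
We always have $|R|\le m^{o(1)}$.
By \eqref{eq:laurent} and \eqref{eq:kap}, for large $m$ we have $|R-1|\le1/m$ whenever
\[
\max_l|\eta_l|\le L^{2/3}\qquad\text{and}\qquad U^2+b^2/\sigma^2\le2L/\lambda .
\]
The first condition fails with probability smaller than every power of $1/m$.
Since $nV_J^2\le\sum_jV_j^2$, the second fails with probability at most $\Pp(\chi^2_{n+1}>2L/\lambda)=m^{-1/\lambda+o(1)}$.
Thus
\begin{equation}\label{eq:bias}
\bigl|\E[W_a\one\{A=a\}Y_j]-\E[Y_j(a)]\bigr|\le m^{-1/\lambda+o(1)} .
\end{equation}

\medskip\noindent\textit{Variance.}
On $\mathcal E$, both $T$ and $|V_J|$ are $O(\sqrt L)$.
The bounds on $\kappa_d$ and its support give
\[
\E[W_a^2\mid\mathcal G]
=\one_{\mathcal E}\int\frac{\{\sum_dw_d\kappa_d(\epsilon_Jz)\}^2}{\phi_\tau(z-V_J)}\,dz
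\le m^{o(1)}\,\one_{\mathcal E}\exp\left\{\frac{(T+|V_J|)^2}{2\tau^2}\right\}.
\]
On $\mathcal E$, the vector $(s,t)=(U,T/\sigma)$ has squared length $2L/\lambda$.
By \eqref{eq:lambda},
\[
\frac{(T+|V_J|)^2}{\tau^2}\le2L-U^2-\frac{2T^2}{\sigma^2}=2L-\frac{4L}\lambda+U^2 .
\]
The normal tail bound $\Pp(|N|>z)\le e^{-z^2/2}$ and the independence of the $V_j$ give $\Pp(U^2/2>z)\le e^{-z}$.
Hence $\E[e^{U^2/2}\one_{\mathcal E}]\le1+L/\lambda$, and $\E[W_a^2]\le m^{1-2/\lambda+o(1)}$.
Together with \eqref{eq:bias}, this shows that the estimator with the true $\psi$ has mean squared error at most $m^{-2/\lambda+o(1)}$.

\medskip\noindent\textit{Estimated design.}
Fix $M>0$ and condition on $\hat\psi=\psi'$, where $\|\psi'-\psi\|\le M/\sqrt m$.
Let $P$ be the true law of $(b,X,A,Y(\cdot))$.
Let $P'$ have design $\psi'$ and the same conditional law of $Y(\cdot)$ given $(X,b)$.
The covariates in $I$ are excluded under $P'$ as well.

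The ratio $dP/dP'$ involves only normal and logistic factors, and
\[
|\log(dP/dP')|\le C\|\psi'-\psi\|\,(1+\|X\|^2+b^2).
\]
It follows that $\chi^2(P\,\|\,P')\le C'M^2/m$ for large $m$.
Consequently $|\mu(P)-\mu(P')|=O(m^{-1/2})$.
By the Cauchy--Schwarz inequality, an event in the second subsample that has probability $q$ under $P'$ has probability at most $e^{C'M^2/2}\sqrt q$ under $P$.

Apply the mean squared error bound under $P'$.
Since $\lambda$ is continuous in $\psi$ and exceeds $2$, the conditional probability of $|\hat\mu_I-\mu(P)|>m^{-1/\lambda+\varepsilon}$ tends to zero, uniformly over such $\psi'$ and over $\mathcal M(I)$.
The law of $\hat\psi$ is the same throughout $\mathcal M(I)$, so letting $M\to\infty$ proves (i). \qed

\subsection{Lower bound}\label{app:lower}

We use the laws $P_\delta$ of Appendix~\ref{app:sharp}.
We may assume that $a^*$ has a zero entry, because the map $(X,b,A)\mapsto(-X,-b,1-A)$ preserves the design.

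Choose a maximizer $(s,t)$ in \eqref{eq:lambda} with nonnegative coordinates, and rescale it so that $s^2+t^2=2(1+\varepsilon)L/\lambda$.
If $v=0$, then $s=0$.
Put $T_0=\sigma t$ and $v_0=vs/\sqrt n$.
Then $T_0+v_0$ is of order $\sqrt L$, and
\begin{equation}\label{eq:budget}
\frac{s^2}2+t^2+\frac{(T_0+v_0)^2}{2\tau^2}=(1+\varepsilon)L .
\end{equation}
The event $B=\{v_0\le V_j\le v_0+1\text{ for all }j\}$ has probability $e^{-s^2/2}m^{o(1)}$.
Define
\[
\delta(x,b)=\gamma\,\one_B\,\frac{G_0(e^{T_0-b})}{\phi_\sigma(b)},
\qquad
\gamma=\frac{\phi_\sigma(T_0+1)}{2C_0^{\,r}}=e^{-t^2/2}m^{o(1)} .
\]
By \eqref{eq:Qbound}, $|\delta|\le1/2$.
Since $\delta$ does not involve the columns in $I$, the laws indexed by $0$ and $\delta$ both belong to $\mathcal M(I)$.
By \eqref{eq:Q},
\begin{equation}\label{eq:gap}
\E\delta=\gamma\,\Pp(B)=m^{-(1+\varepsilon)/\lambda+o(1)} .
\end{equation}

Substituting $y=e^{T_0-b}$ in \eqref{eq:Dd}, and writing $u_j=e^{-\eta_j-T_0}$, we obtain
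\[
D_\delta(x)=\gamma\,\one_B\int_{1/2}^1Q_0(y)\,k(y)\,dy,
\qquad
k(y)=\prod_{j=1}^n\frac{(u_jy)^{1-a^*_j}}{1+u_jy}.
\]
We always have $|D_\delta|\le\gamma C_0^{\,r}\one_B$.

Suppose that $\min_j\eta_j\ge\Delta-T_0$.
Then $k$ is holomorphic and bounded by $2^n$ on the disc $|y|\le e^\Delta/2$.
Its constant term is zero because $a^*$ has a zero entry.
Its terms of degree $1,\dots,r-1$ integrate to zero against $Q_0$.
For large $m$, Cauchy's estimate therefore gives $|D_\delta|\le\gamma C_0^{\,r}2^{n+1}(2e^{-\Delta})^r$, which is smaller than every power of $1/m$.

It remains to consider $B'=B\cap\{\min_j\eta_j<\Delta-T_0\}$.
On this event, some $Z_j$ is less than $\Delta-T_0-v_0$.
Since the $Z_j$ are independent of the $V_j$,
\[
\Pp(B')\le m^{o(1)}\exp\left\{-\frac{s^2}2-\frac{(T_0+v_0)^2}{2\tau^2}\right\}.
\]
Also, $\Pp(A=a^*\mid X)\ge c\exp(-\sum_j|\eta_j|)$ for some $c>0$, so its reciprocal has moments of all orders.
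Applying H\"older's inequality with an arbitrarily high moment, and then \eqref{eq:budget}, gives
\begin{align*}
\chi^2(P_\delta\,\|\,P_0)
&=\E\left[\frac{4D_\delta(X)^2}{\Pp(A=a^*\mid X)}\right]\\
&\le m^{o(1)}\gamma^2\exp\left\{-\frac{s^2}2-\frac{(T_0+v_0)^2}{2\tau^2}\right\}+o(1/m)\\
&=m^{-(1+\varepsilon)+o(1)}+o(1/m)=o(1/m).
\end{align*}
Hence the total variation distance between the two laws of the $m$ groups tends to zero.

By \eqref{eq:gap} and $\lambda>2$, the two values of $\mu$ differ by more than $2m^{-1/\lambda-\varepsilon}$ for large $m$.
No estimate is within $m^{-1/\lambda-\varepsilon}$ of both.
The two error probabilities of any estimator therefore sum to at least $1-o(1)$, which proves (ii). \qed

\end{document}
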